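# Imposing Monotonicity and Concavity with Many Inputs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

#### Abstract

Integral transformations can impose monotonicity and concavity on a function of one variable, and hence on an additive model. We construct a transformation for nonseparable functions of any number $d$ of inputs. It turns every bounded function on the unit cube into a differentiable, nondecreasing and concave one. Suppose a preliminary estimate lies within a known uniform distance $\Delta\le1/5$ of a concave function with partial derivatives in $[0,1]$. The transformed estimate then lies within $(2d+1)\Delta$ of that function. A randomized algorithm computes its value and gradient to tolerance $\eta$ in time polynomial in $d$, $1/\Delta$ and $1/\eta$.

We also determine what shape constraints must cost. Among procedures that use the preliminary estimate only through $Q$ evaluations and answer a long sequence of requests, the smallest error has exact order $\Delta(1+d/\log Q)$, for $\Delta\le1/d$ and $Q$ above a fixed polynomial. The transformation is optimal up to a logarithmic factor. For regressions with $k$-way interactions, smoothness $s\ge\max(2,k/2)$ and a nondegenerate design, we obtain a globally monotone and concave estimator with the minimax uniform rate in the sample size. Its error constant and running time are polynomial in $d$.

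Keywords: concavity, monotonicity, flexible functional forms, interactions, production functions, computational complexity

JEL Classification numbers: C14, C15, C63, D24

## 1 Introduction

An estimated technology is useful for economic analysis only if it obeys the theory used to interpret it. Cost minimization, duality and counterfactual equilibria require monotonicity and concavity at input bundles that need not appear in the sample. Forms that guarantee these properties tend to be restrictive, and flexible forms tend to violate them (Diewert and Wales, 1987).

Wu and Sickles (2013), building on Ramsay (1998), reconcile the two goals for one input by passing a free function through an integral transformation. They handle several inputs by assuming additivity. They leave open how to allow interactions, or general nonseparable structures, while keeping the constraints.

The difficulty is computational. Interactions of fixed order can be estimated at a rate whose exponent does not depend on the number $d$ of inputs (Stone, 1994). But it is NP-hard even to decide whether a cubic polynomial is concave on a box (Ahmadi and Hall, 2020). The concave envelope of an unconstrained estimate loses no uniform accuracy (Chen et al., 2021), but it calls for a global search in $d$ dimensions.

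We show that the constraints can be imposed in polynomial time with no loss in the rate of convergence. The method applies to any preliminary estimator with a known uniform error bound $\Delta$, when the true marginal products have a known bound. It computes a smoothed profit function from the preliminary estimate and recovers a technology from it by duality. The error grows by a factor of at most $2d+1$.

A factor of about this size is unavoidable for methods that only evaluate the preliminary estimate. With $Q$ evaluations the best factor has order $1+d/\log Q$, in the range stated in Theorem 4. In particular, a factor bounded in $d$ requires exponentially many evaluations.

We then apply the transformation to models with $k$-way interactions. Under the smoothness and design conditions of Section 6, it gives a globally monotone and concave estimator with the optimal $k$-dimensional rate. We know of no earlier estimator that combines these properties with a running time polynomial in $d$.

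Section 2 reviews earlier methods and defines the transformation. Section 3 gives the algorithm, and Section 4 treats inference. Section 5 determines the trade-off between accuracy and computation. Section 6 studies interactions, and Section 7 concludes. Proofs are in the appendix.

## 2 Model and Estimator

Several methods impose concavity on a multiple regression. Concave least squares (Seijo and Sen, 2011) is a quadratic program, but its worst-case rate deteriorates with $d$ (Kur et al., 2024). Curmei and Hall (2020) use sums of squares to certify the shape of a polynomial fit. Ki and Guntuboyina (2025) obtain fast rates under total concavity, which is a different restriction. One can also subtract a quadratic from a smooth unconstrained fit. The correction must then be as large as the error in the estimated Hessian, which converges more slowly than the error in the function.

Constraining each interaction term separately does not work either (cf. Griewank and Toint, 1984). Consider

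$$f(x)=x_1+x_2+x_3-(x_1+x_2+x_3)^2/6 .$$

This function is monotone and concave on $[0,1]^3$ and has only pairwise interactions. Every sum $g$ of concave functions of two variables satisfies $\sum_j\partial_{jj}g-2\sum_{j<l}\partial_{jl}g\le0$ as a distribution, and so does every uniform limit of such sums. For $f$ this expression equals $1$.

Let $\mathcal C$ be the set of continuous concave functions on $[0,1]^d$ whose partial derivatives lie in $[0,1]$ almost everywhere. Any other known bound on marginal products reduces to this one by rescaling output. Each $f\in\mathcal C$ has a supergradient in $[0,1]^d$ at every point. We write $\|\cdot\|$ for the supremum norm on the cube and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Let $h$ be a bounded measurable function on the cube, which we call the pilot. For a smoothing parameter $0<\tau\le1/(2\pi)$, define

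$$
\Pi_\tau(p)=\tau\log\left\{(2\pi\tau)^{-d/2}\int_{[0,1]^d}\exp\left(\frac{h(y)-p\cdot y}{\tau}\right)dy\right\},
\qquad
\mathcal T_\tau h(x)=\min_{p\in[0,1]^d}\{p\cdot x+\Pi_\tau(p)\}. \tag{1}
$$

Here $\Pi_\tau$ is the log-sum profit of a firm with technology $h$ that faces input prices $p$ and makes logit choices. The function $\mathcal T_\tau h$ is the technology dual to it. Mathematically, (1) is a constrained Cramér transform. The same construction underlies the entropic barrier of Bubeck and Eldan (2015).

**Assumption 1.** There is an $f\in\mathcal C$ with $\|h-f\|\le\Delta$, and $\Delta$ is known.

**Theorem 1.** *For every pilot $h$, the function $\mathcal T_\tau h$ belongs to $\mathcal C$ and is continuously differentiable. Its gradient is the minimizing price in (1). Under Assumption 1,*

$$\|\mathcal T_\tau h-f\|\le\Delta+d\tau\log(1+1/\tau). \tag{2}$$

The shape restrictions thus hold globally in every sample, however poor the pilot is.

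## 3 Estimation Algorithm

For $p\in[0,1]^d$ and $\beta\in[0,1]$, let $\mu_{p,\beta}$ be the distribution on the cube with density proportional to $\exp\{\beta(h(y)-p\cdot y)/\tau\}$. Put $b=\Delta/\tau$. Under Assumption 1 this function is within a factor $e^b$ of a log-concave one. That such distributions can be sampled efficiently is due to Applegate and Kannan (1991). Belloni et al. (2015) use this fact to optimize approximately convex functions. We prove the version we need in the appendix.

An evaluation of $h$, an elementary operation on real numbers and a uniform random draw each count as one operation.

**Lemma 1.** *Under Assumption 1, for $0<\tau\le1$ and $0<\delta<1$, a draw within total variation distance $\delta$ of $\mu_{p,\beta}$ takes at most $Cd^7\tau^{-3}e^{5b}\log(2/\delta)$ operations.*

To evaluate $\mathcal T_\tau h$ at a point $x$ of the cube, start from $p_1=0$. For $t=1,\dots,R$, draw $y_t$ from $\mu_{p_t,1}$ and update

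$$p_{t+1}=\operatorname{proj}_{[0,1]^d}\{p_t+R^{-1/2}(y_t-x)\}. \tag{3}$$

The price of an input rises when simulated demand exceeds its amount in $x$. Let $\bar p$ be the average of $p_1,\dots,p_R$. Next draw independent $\beta_t$ uniformly from $[0,1]$ and $y_t'$ from $\mu_{\bar p,\beta_t}$, and compute the path sampling estimate (Gelman and Meng, 1998)

$$\hat v=\bar p\cdot x-\frac{d\tau}{2}\log(2\pi\tau)+\frac1R\sum_{t=1}^R\{h(y_t')-\bar p\cdot y_t'\}. \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\eta,\delta\le1/2$. With a suitable $R$, the algorithm uses at most*

$$\left(\frac{d}{\tau\eta\delta}\right)^Ce^{C\Delta/\tau}$$

*operations. With probability at least $1-\delta$, both $|\hat v-\mathcal T_\tau h(x)|\le\eta$ and $|\bar p-\nabla\mathcal T_\tau h(x)|\le\eta$.*

Take $\tau=\Delta/\log(1/\Delta)$. Then $e^{\Delta/\tau}=1/\Delta$ and $\log(1+1/\tau)\le2\log(1/\Delta)$, which gives the following result.

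**Corollary 1.** *Let Assumption 1 hold with $0<\Delta\le1/5$, and set $\tau=\Delta/\log(1/\Delta)$. Then $\hat f=\mathcal T_\tau h$ belongs to $\mathcal C$ and*

$$\|\hat f-f\|\le(2d+1)\Delta .$$

*Its value and gradient at any point of the cube can be computed to tolerance $\eta$, with probability $1-\delta$, in $\{d/(\Delta\eta\delta)\}^C$ operations.*

**Remark 1.** The algorithm never decides whether a given function is concave, so the hardness of that question is no obstacle. The closeness of $h$ to $\mathcal C$ is supplied by statistical theory.

**Remark 2.** Cost functions must also be linearly homogeneous. Translate the domain to $[1,2]^d$, and suppose $f(x)=\min_{p\in K}p\cdot x$ for a compact $K\subset[0,1]^d$. With $\epsilon$ denoting the right side of (2), set

$$\hat f_0(x)=\min\{p\cdot x:\ p\in[0,1]^d,\ \Pi_\tau(p)\le2\epsilon\}.$$

This function is monotone, concave and linearly homogeneous. By (A.1) below, $\Pi_\tau\le\epsilon$ on $K$ and $f-3\epsilon\le\hat f_0\le f$ on the box. Lagrangian duality then gives

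$$\hat f_0(x)=\max_{0\le\lambda\le3}\ \min_{p\in[0,1]^d}\{p\cdot x+\lambda(\Pi_\tau(p)-2\epsilon)\}.$$

The inner minimum is $(2d+3\epsilon)$-Lipschitz in $\lambda$ and is found as in (3) and (4), with $\lambda y_t$ replacing $y_t$. A grid search over $\lambda$ therefore evaluates $\hat f_0$ in polynomial time.

## 4 Large Sample Properties and Inferences

Suppose that pilots $h_n$ satisfy $\|h_n-f\|\le\Delta_n\le1/5$ with probability tending to one. By Corollary 1, the constrained estimators have error at most $(2d+1)\Delta_n$ on the same event. This allows $d$ to grow with $n$ and does not require strict concavity.

At a point of strict concavity the transformation also preserves limiting distributions.

**Assumption 2.** The dimension is fixed and $f\in\mathcal C$. On a ball around an interior point $x_0$, $f$ is twice continuously differentiable with negative definite Hessian, and $\nabla f(x_0)\in(0,1)^d$.

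**Assumption 3.** $\|h_n-f\|=o_p(1)$. Uniformly on that ball, the first and second derivatives of $h_n-f$ are $o_p(1)$ and the third derivatives of $h_n$ are $O_p(1)$.

**Theorem 3.** *Under Assumptions 2 and 3, if $\tau_n\to0$, then*

$$\mathcal T_{\tau_n}h_n(x_0)-h_n(x_0)=O_p(\tau_n),\qquad \nabla\mathcal T_{\tau_n}h_n(x_0)-\nabla h_n(x_0)=O_p(\tau_n).$$

**Remark 3.** Let $\sigma_n$ be the standard error of the pilot's level or marginal product at $x_0$. Suppose that $\Delta_n=O(\sigma_n\sqrt{\log n})$ and that $\Delta_n$ decays polynomially, as is usual for kernel and spline estimators. The choice in Corollary 1 gives $\tau_n=O(\sigma_n/\sqrt{\log n})$. Valid normal confidence intervals for the pilot may then be recentered at the constrained estimate.

## 5 Specification of the Smoothing Parameter and the Cost of Shape Constraints

A smaller $\tau$ lowers the bias in (2) and raises the running time. We now ask whether any method achieves a better balance.

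If all points of interest were known in advance, a linear program would enforce concavity on them. In an optimization or an equilibrium computation, however, each point depends on the values already reported. We therefore use a sequential formulation, in the spirit of the online reconstruction model of Ailon et al. (2008).

A *procedure* has access to $h$ only by evaluating it. It may randomize and may remember its past work. It receives requests $x_1,\dots,x_N$ and announces a value $v_i$ before seeing $x_{i+1}$. Requests may depend on earlier answers and on $f$ and $h$.

The procedure has *error* $\epsilon$ and *tolerance* $\eta$ if, for every pair $(f,h)$ in Assumption 1 and every rule for making requests, the following hold together with probability at least $3/4$:

- $|v_i-f(x_i)|\le\epsilon$ for all $i$;
- some concave function $g$ on the cube satisfies $|v_i-g(x_i)|\le\eta$ for all $i$.

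**Theorem 4.** *Let $d\ge2$ and $0<\Delta\le1/d$.*

*(a) For every $N$ and every $Q\ge(Nd/\Delta)^C$, some procedure uses at most $Q$ operations and has tolerance zero and error*

$$\epsilon\le C\Delta\left(1+\frac d{\log Q}\right).$$

*Its answers are always exactly the values of a member of $\mathcal C$.*

*(b) Let $N\ge d^5$ and $\eta\le\Delta/d^4$. Every procedure with tolerance $\eta$ that evaluates $h$ at most $Q\ge1$ times has error*

$$\epsilon\ge\Delta\max\left\{1,\ \frac{d}{640\log(4Q)}\right\}.$$

The procedure in part (a) runs (3) with $\tau=10\Delta/\log Q$, while keeping its answers consistent with the inequalities of Afriat (1967). Part (b) uses a hidden direction, as do the lower bounds of Singer and Vondrák (2015) and Risteski and Li (2016) for optimization with inexact values. Risteski and Li obtain the factor $d$ for that problem up to logarithms. The construction here gives the exact dependence on $Q$.

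**Corollary 2.** *Let $d\ge2$, $0<\Delta\le1/d$ and $K\ge1$. Suppose an operator maps pilots to concave functions. Suppose also that, under Assumption 1, its values can be computed to tolerance $\eta$ with probability $1-\delta$ from $\{d/(\Delta\eta\delta)\}^K$ evaluations of the pilot. Then its worst-case uniform error under Assumption 1 is at least*

$$\frac{c\,d\,\Delta}{K\log(d/\Delta)}.$$

**Remark 4.** The estimator of Corollary 1 is a fixed function of the pilot and is optimal up to the factor $\log(d/\Delta)$. The procedure of Theorem 4(a) removes this factor, but its answers depend on the order of the requests. We do not know whether a fixed operator can remove it.

## 6 Multiple Regressions with Interactions

Consider independent and identically distributed observations from

$$Y_i=f(X_i)+e_i,\qquad f(x)=\sum_{S\subset\{1,\dots,d\},\ |S|=k}f_S(x_S),\qquad i=1,\dots,n. \tag{5}$$

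The additive model is the case $k=1$.

**Assumption 4.** $f\in\mathcal C$, and each $f_S$ has Hölder norm of order $s$ at most $L$, where $s\ge\max(1,k/2)$.

**Assumption 5.** $E[\exp(te_i)\mid X_i]\le\exp(\sigma^2t^2/2)$ for all real $t$. The law of $X_i$ on the cube is at least $\nu/\kappa$, for some product probability measure $\nu$ whose marginal densities lie in $[1/\kappa,\kappa]$.

The components need not be monotone or concave. The regressors may be dependent, and neither their law nor $\nu$ needs to be known. Put

$$\rho_n=\left(\frac{\log n}{n}\right)^{s/(2s+k)},\qquad J=\left\lceil\left(\frac n{\log n}\right)^{1/(2s+k)}\right\rceil,\qquad r=\lceil s\rceil .$$

Let $U$ consist of the piecewise polynomials of degree less than $r$ on $J$ equal subintervals of $[0,1]$, each closed on the left. Let $V$ be spanned by products of members of $U$ in at most $k$ distinct coordinates. The *nodes* are the points with coordinates in $\{l/(rJ):0\le l<rJ\}$, at most $k$ of which are nonzero.

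At each node $x$, choose weights $w(x)\in\mathbb R^n$ that minimize, to within a factor of two,

$$\rho_n\sum_i|w_i|+\sqrt{\log n}\,|w|\quad\text{subject to}\quad\sum_iw_ig(X_i)=g(x)\ \text{ for all }g\in V. \tag{6}$$

Use zero weights if the constraints are infeasible. Weights that balance worst-case bias against variance in this way are familiar from Donoho (1994). The pilot $h_n$ is the member of $V$ that takes the value $\sum_iw_i(x)Y_i$ at each node $x$.

**Theorem 5.** *Under Assumptions 4 and 5, there is a constant $C_1$, depending only on $k,s,L,\sigma,\kappa$, with the following property. Let $n\ge3$ and suppose $\Delta_n=C_1d^{3k}\rho_n\le1/5$. Set $\tau_n=\Delta_n/\log(1/\Delta_n)$ and $\hat f_n=\mathcal T_{\tau_n}h_n$. Then $\hat f_n\in\mathcal C$ in every sample, and with probability at least $1-1/n$,*

$$\|\hat f_n-f\|\le3C_1d^{3k+1}\left(\frac{\log n}{n}\right)^{s/(2s+k)}.$$

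*On the same event, the value and gradient of $\hat f_n$ at any point of the cube can be computed from the data to tolerance $\eta$, with probability $1-\delta$, in $\{n/(\eta\delta)\}^C$ operations. The exponent $C$ is absolute.*

*For $s\ge2$, uniform design and normal errors, no estimator has a faster worst-case uniform rate in $n$.*

## 7 Concluding Remarks

Global monotonicity and concavity do not require additivity. When marginal products are bounded, any estimator with a known uniform error bound can be made to satisfy both constraints in polynomial time and at its original rate. The cost is a factor of order $d$ in the error. For methods that only evaluate the estimator, this cost is necessary up to a logarithm.

The polynomials in our running times have high degree, and we have not studied numerical performance. The transformed estimate need not itself have the form (5). The power of $d$ in Theorem 5 has not been optimized, and Theorem 4(b) does not rule out better methods that exploit the form of a particular pilot. Finally, it would be useful to know what is possible when the pilot is accurate only in mean square.

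## Appendix

**Proof of Theorem 1.** The Hessian of $\Pi_\tau$ is $\tau^{-1}$ times the covariance matrix of $\mu_{p,1}$, which is positive definite. The minimizer in (1) is therefore unique and continuous in $x$. Since $\mathcal T_\tau h$ is a minimum of affine functions with slopes in $[0,1]^d$, it belongs to $\mathcal C$. The envelope theorem identifies its gradient.

Let $\Pi^f(p)=\max_y\{f(y)-p\cdot y\}$. For $p\in[0,1]^d$, the partial derivatives of $f(y)-p\cdot y$ lie in $[-1,1]$. For every $a\in[0,1]$,

$$\int_0^1e^{-|u-a|/\tau}du\ge\tau(1-e^{-1/\tau})\ge(1+1/\tau)^{-1}.$$

Integrating around a maximizer gives

$$(1+1/\tau)^{-d}\le\int\exp\left(\frac{f(y)-p\cdot y-\Pi^f(p)}{\tau}\right)dy\le1 .$$

The factor $(2\pi\tau)^{-d/2}$ lies between $1$ and $(1+1/\tau)^d$. Replacing $f$ by $h$ changes $\tau$ times the logarithm of the integral by at most $\Delta$. Hence

$$|\Pi_\tau(p)-\Pi^f(p)|\le\Delta+d\tau\log(1+1/\tau). \tag{A.1}$$

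Finally, $f(x)=\min_{p\in[0,1]^d}\{p\cdot x+\Pi^f(p)\}$, with the minimum attained at a supergradient. This proves (2). ∎

**Proof of Lemma 1.** We use two published facts (Applegate and Kannan, 1991; Lovász and Simonovits, 1993).

- Let $\lambda$ be a measure with continuous log-concave density on a convex body of diameter $D$. For a polyhedral subset $A$, $\min\{\lambda(A),\lambda(A^c)\}$ is at most $D$ times the integral of the density over the part of $\partial A$ interior to the body.
- Let a lazy reversible Markov chain have conductance $\Phi$, and let its initial law have density at most $W$ relative to the stationary law. After $t$ steps its total variation distance from stationarity is at most $\sqrt W(1-\Phi^2/2)^t$.

Put $u=\beta(h-p\cdot y)/\tau$, $u_0=\beta(f-p\cdot y)/\tau$ and $d\lambda=e^{u_0}dy$. Then $u_0$ is concave and $|u-u_0|\le b$. Divide the cube into cells of side $1/M$, with $M=\lceil d/\tau\rceil$. Write $B\sim B'$ if two cells are equal or share a facet. On the union of such a pair, $u_0$ varies by at most $2$.

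The chain stays put with probability $1/2$. Otherwise it selects uniformly among the current cell and its $2d$ neighbors, and proposes a uniform point $y'$ in the selected cell. It rejects points outside the cube and accepts others with probability $\min\{1,e^{u(y')-u(y)}\}$. The proposal is symmetric, so the chain is reversible for $\mu_{p,\beta}$.

For a measurable set $A$, let $a_B$ be the fraction of the volume of $B$ that lies in $A$. Summing over ordered pairs, define

$$\Sigma=\sum_{B\sim B'}\lambda(B)\,a_B(1-a_{B'}).$$

Under the measure $e^udy$, the one-step flow from $A$ to $A^c$ is at least $e^{-b-2}\Sigma/(4d+2)$.

Let $A'$ be the union of the cells with $a_B\ge1/2$. The terms with $B=B'$ show that $\lambda(A\triangle A')\le2e^2\Sigma$. On a facet separating $B\subset A'$ from $B'\not\subset A'$, the integral of $e^{u_0}$ is at most

$$e^2M\lambda(B)\le4e^2M\lambda(B)a_B(1-a_{B'}).$$

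The first fact, applied to $A'$, now gives $\min\{\lambda(A),\lambda(A^c)\}\le C\sqrt d\,M\Sigma$. Since $e^u\le e^be^{u_0}$, the conductance is at least $ce^{-2b}/(d^{3/2}M)$.

A uniform start has $W\le e^{2b+d/\tau}$. By the second fact,

$$Ce^{4b}d^3M^2\{b+d/\tau+\log(2/\delta)\}$$

steps suffice. Each step takes $O(d)$ operations. ∎

**Proof of Theorem 2.** For any points $y_t$ in the cube and any $p\in[0,1]^d$, recursion (3) satisfies

$$|p_{t+1}-p|^2\le|p_t-p|^2-2R^{-1/2}(p_t-p)\cdot(x-y_t)+d/R .$$

Summing gives the regret bound of Zinkevich (2003):

$$\frac1R\sum_{t=1}^R(p_t-p)\cdot(x-y_t)\le\frac d{\sqrt R}. \tag{A.2}$$

Suppose first that all draws are exact. Let $F(p)=p\cdot x+\Pi_\tau(p)$, with minimizer $p^*$. The conditional mean of $x-y_t$ is $\nabla F(p_t)$. Convexity and (A.2) therefore give

$$EF(\bar p)-F(p^*)\le d/\sqrt R .$$

Differentiating the logarithm of the normalizing constant of $\mu_{p,\beta}$ with respect to $\beta$ yields

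$$\tau\log\int e^{(h(y)-p\cdot y)/\tau}dy=\int_0^1\!\!\int\{h(y)-p\cdot y\}\,d\mu_{p,\beta}(y)\,d\beta .$$

Thus $E[\hat v\mid\bar p]=F(\bar p)$. The summands in (4) range over an interval of length at most $d+2\Delta$, so

$$E|\hat v-F(p^*)|\le(2d+2\Delta)/\sqrt R .$$

For the gradient we use strong convexity. Under $\mu_{p,1}$, the conditional density of one coordinate given the others is at most $e^{2b}(1+1/\tau)\le2e^{2b}/\tau$. A density bounded by $m$ has variance at least $1/(12m^2)$. Every unit vector has a coordinate of size at least $d^{-1/2}$. Conditioning on the other coordinates gives

$$\nabla^2F\succeq\frac{\tau e^{-4b}}{48d}I,\qquad\text{and hence}\qquad E|\bar p-p^*|^2\le\frac{96d^2e^{4b}}{\tau\sqrt R}.$$

By Markov's inequality, some $R$ polynomial in $d$, $1/\tau$, $1/\eta$, $1/\delta$ and $e^b$ makes both errors at most $\eta$ with probability $1-\delta/2$. Now generate the $2R$ draws by Lemma 1, each to accuracy $\delta/(4R)$. They can be coupled to agree with exact draws with probability $1-\delta/2$. ∎

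**Proof of Theorem 3.** Constants in this proof may depend on $d$, $f$ and the probability level. Write $h=h_n$ and $\tau=\tau_n$. Choose a small $r_0>0$. For large $n$, on an event of probability arbitrarily close to one, we have $-CI\preceq\nabla^2h\preceq-cI$ and bounded third derivatives on the ball of radius $2r_0$ around $x_0$.

Let $p_0=\nabla f(x_0)$. By concavity, $f(y)-p_0\cdot y$ is below its maximum by a fixed margin when $|y-x_0|\ge r_0$. Hence there is a fixed closed ball $P\subset(0,1)^d$ around $p_0$ with the following property for large $n$. For $p\in P$, the function $h(y)-p\cdot y$ attains its maximum $\Pi_0(p)$ at a point $y_p$ within $r_0$ of $x_0$. Moreover,

$$\psi_p(z)=h(y_p+z)-p\cdot(y_p+z)-\Pi_0(p)$$

is at most $-c$ for $|z|>r_0$. For $|z|\le r_0$ it satisfies

$$-C|z|^2\le\psi_p(z)\le-c|z|^2,\qquad|\psi_p(z)-\psi_p(-z)|\le C|z|^3 .$$

It follows that $\int e^{\psi_p/\tau}$ has exact order $\tau^{d/2}$, so $\Pi_\tau=\Pi_0+O(\tau)$ uniformly on $P$. Pairing $z$ with $-z$ gives

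$$\left|\int ze^{\psi_p(z)/\tau}dz\right|\le\frac C\tau\int|z|^4e^{-c|z|^2/\tau}dz+Ce^{-c/\tau}\le C\tau^{1+d/2}.$$

The mean of $\mu_{p,1}$ is therefore $y_p+O(\tau)$.

Put $q=\nabla h(x_0)$, which tends to $p_0$. The function $p\cdot x_0+\Pi_0(p)$ equals $h(x_0)$ at $q$. It is at least $h(x_0)+c|p-q|^2$ on $P$, as is seen by moving $y$ from $x_0$ by a small multiple of $q-p$. By convexity, the minimizer $\hat p$ in (1) is interior to $P$ for large $n$, and the minimum is $h(x_0)+O(\tau)$.

The first-order condition says that $\mu_{\hat p,1}$ has mean $x_0$. Thus $y_{\hat p}=x_0+O(\tau)$, and $\hat p=\nabla h(y_{\hat p})=q+O(\tau)$. ∎

**Proof of Theorem 4(a).** Set $b=(\log Q)/10$, $\tau=\Delta/b$ and $R=\lceil(Nd/\Delta)^2\rceil$. With each answer $v_i$ the procedure stores an affine function $\ell_i$ with slope in $[0,1]^d$ and $\ell_i(x_i)=v_i$.

At the request $x=x_i$, run (3) with the following choice of $y_t$. Draw $Z_t$ from $\mu_{p_t,1}$ to accuracy $1/(8NR)$. Among the pair $(Z_t,h(Z_t))$ and the earlier pairs $(x_j,v_j)$, let $(y_t,z_t)$ maximize $z-p_t\cdot y$. Define

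$$\ell^{(t)}(y)=z_t+p_t\cdot(y-y_t).$$

After $R$ rounds, let $\ell_i$ be whichever of $\ell^{(1)},\dots,\ell^{(R)},\ell_1,\dots,\ell_{i-1}$ is lowest at $x$. Announce $v_i=\ell_i(x)$.

*Consistency.* Each $\ell^{(t)}$ lies on or above all earlier pairs, and $v_i\le\ell_j(x_i)$ for $j<i$. By induction, $\ell_i(x_j)\ge v_j$ for all $i$ and $j$. Hence $\min_i\ell_i\in\mathcal C$ interpolates the answers.

*Upper error.* We claim that $v_i\le f(x_i)+\Delta+i\Delta/N$. By induction, $z_t\le f(y_t)+\Delta+(i-1)\Delta/N$. Let $p\in[0,1]^d$ be a supergradient of $f$ at $x$. By (A.2),

$$v_i\le\frac1R\sum_t\{z_t+p_t\cdot(x-y_t)\}\le\frac1R\sum_t\{z_t+p\cdot(x-y_t)\}+\frac\Delta N .$$

Since $f(y_t)+p\cdot(x-y_t)\le f(x)$, the claim follows.

*Lower error.* We use a tail version of a bound of Kalai and Vempala (2006). Fix $p$, and let $\psi(y)=f(y)-p\cdot y-\Pi^f(p)$ attain its maximum, zero, at $y^*$. Concavity gives $\psi(y)/2\le\psi((y+y^*)/2)$. Therefore $\int e^{\psi/(2\tau)}\le2^d\int e^{\psi/\tau}$, and

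$$\mu_{p,1}(\psi<-\xi)\le e^{2b}2^de^{-\xi/(2\tau)} .$$

Take $\xi=2\tau\{d+2b+\log(8NR)\}$. With probability at least $3/4$, all $NR$ draws satisfy $f(Z_t)-p_t\cdot Z_t\ge\Pi^f(p_t)-\xi$. On this event, for every $y$ in the cube,

$$\ell^{(t)}(y)\ge h(Z_t)+p_t\cdot(y-Z_t)\ge f(y)-\Delta-\xi .$$

Hence $v_i\ge f(x_i)-\Delta-\xi$. Since $\log(8NR)\le C\log Q$, we have $\xi\le C\Delta(1+d/\log Q)$.

*Cost.* By Lemma 1, the number of operations is at most $(Nd/\Delta)^{C'}(\log Q)^3Q^{1/2}$ for an absolute $C'$. This is at most $Q$ when the exponent in the hypothesis is large enough. ∎

**Proof of Theorem 4(b).** The pilot $h=0$ is compatible with both $f=\Delta$ and $f=-\Delta$, so $\epsilon\ge\Delta$. Put $\gamma^2=\log(4Q)$. We may assume that $d\ge640\gamma^2$. Define

$$H=4\gamma^2,\qquad\theta=\frac{16\gamma^2}{d}\le\frac1{40},\qquad a=\frac{\Delta}{\theta H},\qquad\epsilon_0=\frac H{40}.$$

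Then $6400\Delta/d\le a\le1/4$ and $\epsilon_0\le d/6400$. Suppose, for a contradiction, that $\epsilon\le a\epsilon_0=\Delta d/(640\gamma^2)$.

*Step 1: a hidden peak.* Use centered coordinates $z\in[-1/2,1/2]^d$. For a corner $w\in\{-1/2,1/2\}^d$, let

$$F_w(z)=\min_{u\in[-1,1]^d}\left\{|u|^2-2u\cdot z+(H-|u|^2+2u\cdot w)_+\right\}.$$

This function is concave, with partial derivatives in $[-2,2]$. It satisfies $F_w(z)\ge-|z|^2$ and $F_w(w)\ge H$.

Suppose that $z\cdot w\le\gamma|z|$, and take $u=z-\theta w$. Since $|w|^2=d/4$,

$$H-|u|^2+2u\cdot w\le H-|z|^2+4\gamma|z|-\theta d/2\le H+4\gamma^2-8\gamma^2=0 .$$

Also $|u-z|^2=\theta^2d/4=\theta H$. Hence

$$F_w(z)\le-|z|^2+\theta H\qquad\text{whenever }z\cdot w\le\gamma|z|. \tag{A.3}$$

Define

$$f_w=\tfrac12\sum_jz_j+aF_w,\qquad h_0=\tfrac12\sum_jz_j-a|z|^2,\qquad h_w=\max\{h_0,\ f_w-\Delta\}.$$

Then $f_w\in\mathcal C$ and $\|h_w-f_w\|\le\Delta$. By (A.3), $h_w(z)=h_0(z)$ whenever $z\cdot w\le\gamma|z|$.

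*Step 2: the requests.* Let $v(z)$ denote the answer at $z$ after subtracting $\frac12\sum_jz_j$ and dividing by $a$. Put $\Psi(z)=v(z)+d|z|^2$ and $r=1/(4d^2)$, and let $\mathbf e_j$ be the coordinate vectors.

Begin by requesting $z=0$. At the current point, request the neighbors $z\pm r\mathbf e_j$, reusing answers already received. Move to a neighbor that lowers $\Psi$ by at least $dr^2$, and stop if there is none. Cut the search short if it would leave the cube or exceed $N-1$ requests. Call the final point $z^*$. Then request $w$.

Call the run a success if both conditions in the definition of error and tolerance hold. On a success, every requested point satisfies

$$|v-F_w|\le\epsilon_0,\qquad|v-g|\le\eta_0=\frac1{6400d^3},$$

for some concave $g$. We show that a success implies $z^*\cdot w<0$.

By (A.3), $\Psi(0)\le\theta H+\epsilon_0\le2\epsilon_0$. At every requested point, $\Psi(z)\ge(d-1)|z|^2-\epsilon_0$. Thus each point to which the search moves has $d|z|^2\le4\epsilon_0$, and so $|z|\le1/40$. The number of moves is at most $3\epsilon_0/(dr^2)<d^4/100$. The search is therefore not cut short.

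Let $q$ be a supergradient of $g$ at the interior point $z^*$. The stopping rule gives

$$\pm rq_j\ge g(z^*\pm r\mathbf e_j)-g(z^*)\ge\mp2drz_j^*-2dr^2-2\eta_0 .$$

Hence $|q_j+2dz_j^*|\le2dr+2\eta_0/r\le3/(4d)$ for every $j$. If $z^*\cdot w\ge0$, then

$$
\begin{aligned}
v(w)&\le v(z^*)+2\eta_0+q\cdot(w-z^*)\\
&\le v(z^*)+2d|z^*|^2+1\\
&=\Psi(z^*)+d|z^*|^2+1\le6\epsilon_0+1 .
\end{aligned}
$$

This contradicts $v(w)\ge H-\epsilon_0$, because $H-7\epsilon_0=33H/40>1$.

*Step 3: the peak is not found.* Draw $w$ uniformly from the corners. Run the search against the procedure with pilot $h_0$ and the same random numbers. The final point $z^*$ of this run and its at most $Q$ evaluation points are independent of $w$.

By Hoeffding's inequality, each evaluation point $z$ has $z\cdot w>\gamma|z|$ with probability at most $e^{-2\gamma^2}$. Thus, with probability at least $15/16$, the runs with $h_0$ and $h_w$ coincide until $w$ is requested. By symmetry, $z^*\cdot w\ge0$ with probability at least $1/2$. Step 2 shows that the procedure fails with probability at least $7/16$ on average over $w$, and hence for some fixed $w$. This exceeds $1/4$. ∎

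**Proof of Corollary 2.** Answer $N=d^5$ requests by evaluating the operator with $\eta=\Delta/d^4$ and $\delta=1/(4N)$. This is a procedure with $\log(4Q)\le CK\log(d/\Delta)$. Its error exceeds that of the operator by at most $\eta\le\Delta/16$. Apply Theorem 4(b). ∎

**Proof of Theorem 5.** In Steps 1, 2, 3 and 5, constants may depend on $k,s,L,\sigma,\kappa$. When $C_1$ is large, the condition $\Delta_n\le1/5$ makes $n$ large and $d^{3k}\rho_n$ small. We use

$$J^{-s}\le\rho_n,\qquad J^k\log n/n\le C\rho_n^2,\qquad J^{k/2}\rho_n\le C,$$

where the last inequality follows from $s\ge k/2$.

*Step 1: interpolation.* Let $I_j$ be interpolation by $U$ in coordinate $j$ at the points $l/(rJ)$. Let $E_j$ set that coordinate to zero. The sparse grid operator

$$\mathcal I=\sum_{|T|\le k}\ \prod_{j\in T}(I_j-E_j)\prod_{j\notin T}E_j$$

uses only values at the nodes and reproduces $V$. The number of nodes equals $\dim V\le Cd^kJ^k\le n$. So interpolation at the nodes is well defined, and $\|g\|\le Cd^k\max_{\text{nodes}}|g|$ for $g\in V$. Taylor expansion of each component gives an $f_V\in V$ with $\|f-f_V\|\le Cd^k\rho_n$.

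*Step 2: good weights exist.* Write the design law as a mixture that gives weight $1/\kappa$ to $\nu$. With probability at least $1-1/(4n)$, the observations drawn from $\nu$ number $m\ge n/(2\kappa)$. Let $P_m$ be their empirical measure. This subsample is used only in the proof.

Let $\psi$ be the vector formed by an $L_2(\nu)$-orthonormal basis of $V$. Since $\nu$ is a product measure,

$$K(x,y)=\psi(x)\cdot\psi(y)=\sum_{|T|\le k}\ \prod_{j\in T}\{K_j(x_j,y_j)-1\},$$

where $K_j$ is the reproducing kernel of $U$ under the $j$th marginal. Each $K_j$ is bounded by $CJ$ and vanishes unless its arguments share a subinterval. Hence $|\psi(x)|^2\le\zeta=Cd^kJ^k$.

Put $G=P_m\psi\psi^{\top}$. For $0<\vartheta<1$, the matrix Chernoff inequality (Tropp, 2012) states that

$$P(\|G-I\|_{\mathrm{op}}>\vartheta)\le2\dim V\,\exp\{-m\vartheta^2/(3\zeta)\}.$$

So with probability at least $1-1/(4n)$, we have $\|G-I\|_{\mathrm{op}}\le\vartheta=Cd^{k/2}\rho_n\le1/2$.

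On this event, $P_m(B)\le\frac32\nu(B)$ for every set $B$ whose indicator is in $V$. The function $|K(x,\cdot)|$ is bounded by

$$\sum_{|T|\le k}\ \prod_{j\in T}\left(1+CJ\,\mathbf 1\{y_j\text{ and }x_j\text{ share a subinterval}\}\right).$$

This is a nonnegative combination of such indicators, with $\nu$-integral at most $Cd^k$. Therefore $P_m|K(x,\cdot)|\le Cd^k$.

Define $w_i^*=m^{-1}\psi(X_i)^{\top}G^{-1}\psi(x)$ on the subsample and $w_i^*=0$ elsewhere. These weights satisfy the constraints in (6), and $|w^*|^2\le2\zeta/m$. By the Cauchy–Schwarz inequality,

$$\sum_i|w_i^*|\le P_m|K(x,\cdot)|+|G^{1/2}(G^{-1}-I)\psi(x)|\le Cd^k+2\vartheta\sqrt\zeta\le Cd^k .$$

The minimum in (6) is thus at most $Cd^k\rho_n$ at every node.

*Step 3: error of the pilot.* The weights depend only on the design. A union bound shows that, with probability at least $1-1/(2n)$, every node satisfies $|\sum_iw_ie_i|\le C\sqrt{\log n}\,|w|$. On the intersection of these events,

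$$\Big|\sum_iw_iY_i-f_V(x)\Big|\le\|f-f_V\|\sum_i|w_i|+C\sqrt{\log n}\,|w|\le Cd^{2k}\rho_n .$$

Step 1 gives $\|h_n-f\|\le Cd^{3k}\rho_n\le\Delta_n$. Corollary 1 now yields the error bound.

*Step 4: computation.* There are at most $n$ programs (6). Each minimizes, over an affine subspace of $\mathbb R^n$, a norm that is within a factor $1+\sqrt n$ of a multiple of the Euclidean norm. Projected subgradient descent from the point of least Euclidean norm reaches a factor of two in polynomially many steps. Evaluating $h_n$ also takes time polynomial in $n$. Since $d\le n$ and $1/\Delta_n\le n$, Corollary 1 gives the stated count.

*Step 5: optimality of the rate.* We follow Stone (1982). For a small $c_0>0$, let $f_0=c_0\sum_{j\le k}(x_j-x_j^2/4)$. Divide $[0,1]^k$ into $J^k$ equal cells. For each cell, add to $f_0$ a rescaled copy of a fixed smooth bump, supported in that cell and of height $c_1J^{-s}$.

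For $s\ge2$, the first and second derivatives and the Hölder norm of the bump are at most $Cc_1$. All these functions therefore satisfy Assumption 4 when $c_1$ is small relative to $c_0$. They are $c_1J^{-s}\ge c\rho_n$ apart in the supremum norm. The Kullback–Leibler divergences between their sampling distributions are at most $Cc_1^2nJ^{-2s-k}\le Cc_1^2\log n$. Since $\log J^k\ge c\log n$, Fano's inequality shows that, for small $c_1$, every estimator has error at least $c\rho_n$ with probability bounded away from zero for one of them. ∎
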